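\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{fullpage}

\newcommand{\eps}{\epsilon}
\newcommand{\InCover}{\texttt{InCover}}
\newcommand{\NotInCover}{\texttt{NotInCover}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\title{A Distributed $(2+\eps)$-Approximation for Weighted Vertex Cover\\ by Proportional Offers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Basat, Even, Kawarabayashi and Schwartzman proved that, for $\eps\in(0,1)$ and polynomially bounded integer weights, a $(2+\eps)$-approximate minimum weight vertex cover can be found deterministically in
$O(\log\Delta/\log\log\Delta+\log\eps^{-1}\log\Delta/\log^2\log\Delta)$
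rounds of the CONGEST model, where $\Delta>16$ is the maximum degree. We give a short proof of this result, and of its counterpart for $\Delta\le16$, using a different algorithm. Each vertex offers weight to its uncovered edges in proportion to what they took in the previous iteration, and each edge takes the smaller of its two offers. The algorithm has no levels or phases. Its round complexity follows from Bernoulli's inequality and one telescoping product.
\end{abstract}

\section{Introduction}

An instance of the Minimum Weight Vertex Cover problem (MWVC) consists of a graph $G=(V,E)$ and a weight $w(v)$ for each vertex. One seeks a set of vertices that meets every edge and has the least possible total weight. We write $\OPT$ for this weight, $n$ for $|V|$, and $\Delta\geq 1$ for the maximum degree.

We work in the CONGEST model. The vertices of $G$ are processors, and in each synchronous round a vertex may send $O(\log n)$ bits over each of its edges. A vertex starts with its own weight and the accuracy $\eps\in(0,1)$, and must decide whether it belongs to the cover. As in~\cite{BEKS18}, the weights are integers between $1$ and $W=n^{O(1)}$, and no identifiers are needed. Logarithms are binary.

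As a function of $\Delta$ alone, a constant approximation takes $\Omega(\log\Delta/\log\log\Delta)$ rounds~\cite{KMW16}. Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17} attained this bound with ratio $2+\eps$ for constant $\eps$, at a cost linear in $\eps^{-1}$. The main result of Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite[Theorem~2]{BEKS18} makes the cost logarithmic. When $\Delta$ is known, they compute a $(2+\eps)$-approximation deterministically in
\begin{equation}\label{eq:main}
O\left(\frac{\log\Delta}{\log\log\Delta}+\frac{\log\eps^{-1}\log\Delta}{\log^2\log\Delta}\right)
\end{equation}
rounds if $\Delta>16$, and in $O(1+\log\eps^{-1})$ rounds otherwise.\footnote{The additive $1$ is implicit in~\cite{BEKS18}. It matters only when $\eps$ tends to $1$.}

We prove the same guarantee by designing a simpler algorithm, rather than by reanalyzing theirs. Its round complexity is
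\begin{equation}\label{eq:K}
O\left(\frac{\log\Delta+K\log(2/\eps)}{\log K}\right)\qquad\text{for every } K\in[2,2\Delta].
\end{equation}
The number $K$ occurs only in the analysis, so a single execution satisfies all these bounds. In particular:
\begin{enumerate}
\item For $\Delta>16$, the choice $K=\sqrt{\log\Delta}$ gives~\eqref{eq:main}.
\item The choice $K=2$ gives $O(\log(2\Delta/\eps))$ rounds, which settles the case $\Delta\le16$.
\item If the vertices know a bound $N=n^{O(1)}$ with $N>nW$, they can take $\eps=1/N$. The weight of the cover is then an integer smaller than $2\,\OPT+1$. This is a $2$-approximation in $O(\log n)$ rounds, which implies the bound in the title of~\cite{BEKS18}.
\end{enumerate}
All three consequences were known~\cite{BEKS18,BEKS19}. The contribution is the algorithm and its proof. The algorithm uses $\Delta$ only to keep its messages short, and Section~\ref{sec:noDelta} obtains the same bounds when $\Delta$ is unknown.

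Our starting point is the algorithm of Khuller, Vishkin and Young~\cite{KVY94}. There, every vertex divides its remaining weight \emph{equally} into offers to its uncovered edges. Every edge takes the smaller of its two offers from both endpoints, and a vertex joins the cover once almost all its weight is gone. We make one essential change: the offers are \emph{proportional} to the amounts that the edges took in the previous iteration. We call these amounts \emph{bids}.

A vertex that has just lost a small fraction $x$ of its remaining weight can now afford to scale up all its bids by a factor of order $1/x$. Hence the bid of an edge grows quickly unless an endpoint loses weight quickly. Neither can go on for long. A bid never exceeds $O(\Delta)$ times the first amount the edge took, and a vertex joins the cover when its weight has dropped by a factor of order $1/\eps$. One inequality, Lemma~\ref{lem:scale}, expresses this tradeoff for all rates of loss at once.

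\paragraph{Related Work}
Approximating MWVC through edge packings goes back to Hochbaum~\cite{Hoc82} and to Bar-Yehuda and Even~\cite{BE81,BE85}. The version with nearly tight vertices appears in~\cite{KVY94}, where progress is already measured by the relative decrease of the remaining weights. The algorithm of~\cite{BCS17} splits each weight into a vault, which funds requests, and a bank, which funds responses. To this,~\cite{BEKS18} adds vertex levels, vaults that shrink with the level, and a rule that directs requests to the neighbors of lowest level. Davies-Peck~\cite{DP26} replaces the levels by consecutive stages, within a randomized LOCAL algorithm that takes $O(\log n/\log^2\log n)$ rounds for constant $\eps$.

The closest work, and the simplest earlier proof of~\eqref{eq:main} that we know, is a later paper by the authors of~\cite{BEKS18}, which improves the dependence on $\eps$ and also treats hypergraphs~\cite{BEKS19}. There, the increment of an edge is halved whenever an endpoint goes up a level, and is multiplied by a parameter $\alpha$ whenever all endpoints pass a threshold test that depends on their levels. The analysis proves two inductive invariants relating increments, levels and weights (Claims~4.1 and~4.2). It then counts ``raise'' and ``stuck'' iterations separately, accounting for the halvings in the first count and proceeding level by level in the second (Lemmas~4.6 and~4.7).

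We take from~\cite{BEKS19} the idea of updating edge increments multiplicatively, and the observation that their total growth is $O(\Delta)$. With proportional offers, the levels, the threshold test and the parameter $\alpha$ are no longer needed. Feasibility holds by definition, and one product replaces the two counts. Proportional rescaling itself is familiar from matrix scaling~\cite{Sin64} and proportional response dynamics~\cite{WZ07}, although we use no result about either. Table~\ref{tbl} compares the algorithms.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|lll|}
\hline
time & mechanism & algorithm\\
\hline
$O(\log(2/\eps)\log n)$ & equal offers & \cite{KVY94}\\
$O(\eps^{-1}\log\Delta/\log\log\Delta)$ & vault and bank & \cite{BCS17}\\
the bound~\eqref{eq:main} & vault, bank and levels & \cite{BEKS18}\\
$O(\log\Delta/\log\alpha+\alpha\log(2/\eps))$, for a chosen $\alpha\geq2$ & levels and raise/stuck test & \cite{BEKS19}\\
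the bound~\eqref{eq:K} & proportional offers & This work\\
\hline
\end{tabular}
\caption{Deterministic distributed $(2+\eps)$-approximations for MWVC, for $\eps\in(0,1)$ and $\Delta>16$.}
\label{tbl}
\end{table}

\section{The local ratio template for MWVC}\label{sec:LR}

The approximation ratio comes from a standard argument, which we include with its proof. An \emph{edge packing} is a function $\delta:E\to\mathbb{R}_{\geq0}$ with $\sum_{e\ni v}\delta(e)\le w(v)$ for every vertex $v$. Put $\eps'\triangleq\eps/(2+\eps)$, and call $v$ \emph{$\eps'$-tight} if $\sum_{e\ni v}\delta(e)\geq(1-\eps')w(v)$.

\begin{theorem}[\cite{KVY94,BCS17}]\label{thm:lr}
For every edge packing, the $\eps'$-tight vertices have total weight at most $(2+\eps)\OPT$.
\end{theorem}

\begin{proof}
Let $S$ be the set of $\eps'$-tight vertices and let $S^*$ be an optimal cover. Every edge has at most two endpoints in $S$ and at least one in $S^*$, so
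\[
(1-\eps')\sum_{v\in S}w(v)\le\sum_{v\in S}\sum_{e\ni v}\delta(e)\le2\sum_{v\in S^*}\sum_{e\ni v}\delta(e)\le2\,\OPT.
\]
Finally, $2/(1-\eps')=2+\eps$.
\end{proof}

\section{A simple distributed implementation}\label{sec:dist}

Throughout this section the vertices know $\Delta$, as they do in~\cite{BEKS18}.\footnote{Any upper bound on $\Delta$ that is polynomial in $n$ may be used in Line~\ref{line:scale} instead. Claim~\ref{claim:basic}, and therefore the bound on the number of rounds, then still holds with the true $\Delta$.} We describe the algorithm directly in the CONGEST model.

\paragraph{Overview of Algorithm~\ref{alg}}
At the start of iteration $i$, a vertex $v$ has a remaining weight $w_i(v)$ and a set $E_i(v)$ of uncovered incident edges. Each such edge $e$ carries a bid $b_i(e)$ known to both endpoints, and $B_i(v)$ is the sum of these bids. The vertex announces a factor $s_i(v)$ by which it can scale all its bids while spending at most half of its remaining weight. Each bid is multiplied by the smaller of the two factors announced at its endpoints, and both endpoints pay the new bid.

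Three details serve only to keep the messages short. The factor is rounded down to a power of two, that is, to $2^j$ with $j\in\mathbb{Z}$. Spending at most half of the weight keeps it from being very small, and a cap of $4\Delta w(v)$ keeps it from being very large.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{Proportional offers, as executed by vertex $v$.}\label{alg}
$w_0(v)=w(v)$, \ $E_0(v)=\{e\in E\mid v\in e\}$, \ and $b_0(e)=1$ for every $e\in E_0(v)$\;
\For{$i=0,1,2,\dots$}{
  \lIf{$E_i(v)=\emptyset$}{return \NotInCover}
  $B_i(v)=\sum_{e\in E_i(v)}b_i(e)$\;
  $s_i(v)=$ the largest power of two not exceeding $\min\left\{\dfrac{w_i(v)}{2B_i(v)},\ 4\Delta w(v)\right\}$\label{line:scale}\;
  Send the integer $\log s_i(v)$ over every edge of $E_i(v)$\;
  $b_{i+1}(e)=b_i(e)\cdot\min\{s_i(u),s_i(v)\}$ for every $e=\{u,v\}\in E_i(v)$\label{line:bid}\;
  $w_{i+1}(v)=w_i(v)-\sum_{e\in E_i(v)}b_{i+1}(e)$\label{line:pay}\;
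  \lIf{$w_{i+1}(v)\le\eps'w(v)$}{send \emph{cover} over every edge of $E_i(v)$ and return \InCover}
  $E_{i+1}(v)=$ the edges of $E_i(v)$ on which no \emph{cover} message arrived\;
}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\eps\in(0,1)$, let the weights be positive integers bounded by $W=n^{O(1)}$, and let $\Delta$ be known to the vertices. Then Algorithm~\ref{alg} deterministically computes a $(2+\eps)$-approximation for MWVC in the CONGEST model. It takes
\[
O\left(\frac{\log\Delta}{\log\log\Delta}+\frac{\log\eps^{-1}\log\Delta}{\log^2\log\Delta}\right)
\]
rounds if $\Delta>16$, and $O(1+\log\eps^{-1})$ rounds otherwise.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:alg}}

\paragraph{Notation.}
An edge is \emph{active} in iteration $i$ if neither endpoint joined the cover in an earlier iteration. A vertex is active if it has an active edge. The active vertices are exactly those that reach Line~\ref{line:scale}, and $E_i(v)$ is the set of active edges at such a vertex. An active vertex has $w_i(v)>\eps'w(v)>0$, so all factors and bids are well defined and positive.

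We first read three facts off the code.

\begin{claim}\label{claim:basic}
If $v$ is active in iteration $i$, then
\begin{enumerate}
\item[(a)] $w_{i+1}(v)\geq w_i(v)/2$;
\item[(b)] $w_{i-1}(v)\geq w_i(v)+B_i(v)$, provided that $i\geq1$;
\item[(c)] $s_i(v)\geq\min\{w_i(v)/(4B_i(v)),\,2\Delta w(v)\}$. In particular, $s_0(v)\geq w(v)/(4\Delta)$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) The payment in Line~\ref{line:pay} is at most $s_i(v)B_i(v)\le w_i(v)/2$.
(b) Every bid counted in $B_i(v)$ was paid by $v$ in iteration $i-1$.
(c) Rounding loses at most a factor of two, and $B_0(v)$ is the degree of $v$.
\end{proof}

\begin{lemma}\label{lem:correct}
Every message has $O(\log n)$ bits. Once no edge is active, the vertices that returned \InCover{} form a vertex cover of weight at most $(2+\eps)\OPT$.
\end{lemma}

\begin{proof}
For $i\geq1$, parts (a) and (b) of Claim~\ref{claim:basic} give $B_i(v)\le w_{i-1}(v)-w_i(v)\le w_i(v)$, so $s_i(v)\geq1/4$ by~(c). Thus every factor, including $s_0(v)$, lies between $1/(4\Delta)$ and $4\Delta W$. Its exponent takes only $O(\log\log(4\Delta W))$ bits.

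Let $\delta(e)$ be the sum of $b_{i+1}(e)$ over the iterations $i$ in which $e$ is active. The final remaining weight of $v$ is $w(v)-\sum_{e\ni v}\delta(e)$, which is nonnegative by~(a). Hence $\delta$ is an edge packing, and every vertex that returned \InCover{} is $\eps'$-tight. These vertices cover all inactive edges, so Theorem~\ref{thm:lr} applies.
\end{proof}

The next lemma bounds the factor that a vertex announces in terms of the fraction of its weight that survived the previous iteration.

\begin{lemma}\label{lem:scale}
Let $2\le K\le2\Delta$. If $v$ is active in iteration $i\geq1$, then
\[
s_i(v)\geq K\left(\frac{w_i(v)}{w_{i-1}(v)}\right)^{4K}.
\]
\end{lemma}

\begin{proof}
By Claim~\ref{claim:basic}(b) and Bernoulli's inequality,
\[
\left(\frac{w_{i-1}(v)}{w_i(v)}\right)^{4K}\geq\left(1+\frac{B_i(v)}{w_i(v)}\right)^{4K}\geq K\cdot\frac{4B_i(v)}{w_i(v)}.
\]
So $K(w_i(v)/w_{i-1}(v))^{4K}$ is at most $w_i(v)/(4B_i(v))$. It is also at most $K\le2\Delta w(v)$. Now apply Claim~\ref{claim:basic}(c).
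\end{proof}

\begin{lemma}\label{lem:iterations}
Let $2\le K\le2\Delta$. If some edge is active in iteration $t$, then
\[
t\le\frac{\log(4\Delta)+8K\log(1/\eps')}{\log K}.
\]
\end{lemma}

\begin{proof}
Let $e=\{u,v\}$ be the edge, and put $m=\min\{w(u),w(v)\}$. Claim~\ref{claim:basic}(c) gives $b_1(e)\geq m/(4\Delta)$. Both endpoints pay $b_{t+1}(e)$ and keep a nonnegative weight, so $b_{t+1}(e)\le m$. Therefore
\[
4\Delta\ \geq\ \frac{b_{t+1}(e)}{b_1(e)}
\ =\ \prod_{i=1}^{t}\min\{s_i(u),s_i(v)\}
\ \geq\ \prod_{i=1}^{t}K\left(\frac{w_i(u)}{w_{i-1}(u)}\cdot\frac{w_i(v)}{w_{i-1}(v)}\right)^{4K},
\]
where we used Lemma~\ref{lem:scale} and the fact that the minimum of two numbers in $[0,1]$ is at least their product. The last product telescopes. Since $u$ and $v$ are active in iteration $t$, we get
\[
4\Delta\ \geq\ K^t\left(\frac{w_t(u)}{w(u)}\cdot\frac{w_t(v)}{w(v)}\right)^{4K}\ \geq\ K^t(\eps')^{8K}.
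\]
Taking logarithms completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
An iteration takes two rounds, and all remaining vertices return as soon as no edge is active. Since $1/\eps'\le3/\eps$, Lemma~\ref{lem:iterations} bounds the number of rounds by~\eqref{eq:K}. Lemma~\ref{lem:correct} gives the message length and the approximation ratio.

If $\Delta\le16$, take $K=2$ to obtain $O(1+\log\eps^{-1})$ rounds. If $\Delta>16$, take $K=\sqrt{\log\Delta}$ to obtain
\[
O\left(\frac{\log\Delta}{\log\log\Delta}+\frac{\log\eps^{-1}\sqrt{\log\Delta}}{\log\log\Delta}\right)
\]
rounds. This is within the stated bound because $\sqrt{\log\Delta}=O(\log\Delta/\log\log\Delta)$.
\end{proof}

\section{An algorithm for unknown $\Delta$}\label{sec:noDelta}

The proof of the main theorem is complete. We add that, as in~\cite{BEKS19}, local degrees can stand in for $\Delta$. In one preliminary round, every vertex $v$ learns the largest degree $\Delta_v$ among itself and its neighbors. It then runs Algorithm~\ref{alg} with the cap $4\Delta_vw(v)$ in Line~\ref{line:scale}. Claim~\ref{claim:basic} and Lemma~\ref{lem:scale} hold at $v$ with $\Delta_v$ in place of $\Delta$, and Lemma~\ref{lem:correct} is unaffected.

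Let $e=\{u,v\}$ be active in iteration $t$, and let $D$ be the larger of the degrees of $u$ and $v$. Then $D\le\min\{\Delta_u,\Delta_v\}$ and $b_1(e)\geq\min\{w(u),w(v)\}/(4D)$. The proof of Lemma~\ref{lem:iterations} therefore gives
\[
t\le\frac{\log(4D)}{\log K'}+\frac{8K'}{\log K'}\log(1/\eps')\qquad\text{for every }K'\in[2,2D].
\]
Given $K\in[2,2\Delta]$, take $K'=\min\{K,2D\}$. The first term is at most $\max\{2,\log(4\Delta)/\log K\}$, and $K'/\log K'=O(K/\log K)$. Hence~\eqref{eq:K} and the bounds of Theorem~\ref{thm:alg} hold for this variant, which needs no knowledge of $\Delta$, $n$ or $W$.

\end{document}
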